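# Asymptotically Optimal Numbers of Random Fourier Samples for Weighted ℓ_p-Minimization with Partial Support Information and Small p

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a vector $x\in\mathbb C^n$ from $m\le n$ values of its Fourier transform at independent uniform points of the circle. Let $k<m$ and $\varepsilon=1-k/m$. We prove that, with probability at least $1-1/n$, every $k$-column submatrix of the normalized sampling matrix has smallest singular value at least $\exp(-C(\varepsilon^{-1}\ln n)^{37})$. Thus stable recovery needs no logarithmic oversampling if quasi-polynomial constants are accepted. We then determine asymptotically the number of measurements needed by global minimizers of the weighted $\ell_p$ problem when $p\le c(\varepsilon/\ln n)^{38}$. For an explicit number $\mu$ depending on the weight and on the size and accuracy of the support estimate, $(1+\varepsilon)(\mu k+1)$ random Fourier samples recover all $k$-sparse signals, simultaneously for all support estimates. No matrix with fewer than $\lfloor\mu k\rfloor$ rows has this property. Error bounds for noisy and non-sparse signals are also given.

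**AMS subject classifications:** 94A12, 94A20, 42A05, 60B20

**Key words:** Compressed sensing, weighted $\ell_p$ minimization, partial support information, random Fourier sampling, smallest singular value.

## 1 Introduction

Compressed sensing asks how few linear measurements
$$y=Ax+e \tag{1.1}$$
are needed to reconstruct a sparse vector $x\in\mathbb C^n$. Here $A\in\mathbb C^{m\times n}$ and $\|e\|_2\le\xi$. In dynamic imaging and similar applications, one also has an estimate $\tilde T\subseteq[n]=\{1,\dots,n\}$ of the support. It can be used through the weighted $\ell_p$-minimization
$$\min_{z\in\mathbb C^n}\ \|z\|_{p,\mathbf w}^p=\sum_{l=1}^n w_l|z_l|^p\quad\text{s.t. }\|Az-y\|_2\le\xi, \tag{1.2}$$
where $0<p\le1$ and, for some $\omega\in[0,1]$,
$$w_l=\begin{cases}\omega,& l\in\tilde T,\\ 1,& l\notin\tilde T.\end{cases} \tag{1.3}$$
If $T$ is the support of $x$, or the set of its largest entries, the estimate is described by the numbers $\rho$ and $\alpha$ in
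$$|T|=k\ge1,\qquad|\tilde T|=\rho k,\qquad|\tilde T\cap T|=\alpha\rho k. \tag{1.4}$$

This method was developed in [4, 16, 27] for $p=1$ and in [17–19] for $p<1$. Its analysis usually rests on the first of the following two quantities.

**Definition 1.1.** The restricted isometry constant $\delta_k(A)$ is the maximum of $|\|Ax\|_2^2-1|$ over all $k$-sparse unit vectors $x$. The restricted singular value $\sigma_k(A)$ is the minimum of $\|Ax\|_2$ over the same vectors.

Ge, Chen and Ng [18] obtained recovery conditions on $\delta_{tk}$ for all $t$ above a constant determined by the prior information. They used these conditions to estimate the number of random measurements, with a result of order $k\ln(n/k)$. This leaves open how many measurements nonconvexity and prior information really save.

For Gaussian matrices, Chartrand and Staneva [10] showed that order $k+pk\ln(n/k)$ measurements suffice for unweighted $\ell_p$-minimization. This order is optimal [14]. In particular, the logarithm disappears for small $p$.

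The measurements in imaging are Fourier samples, for which the gain from $p<1$ was observed numerically in [9]. We consider
$$A=\frac1{\sqrt m}\big(e^{\mathrm i l\theta_j}\big)_{j\in[m],\,l\in[n]},\qquad\theta_1,\dots,\theta_m\ \text{independent and uniform on }[0,2\pi). \tag{1.5}$$
The Gaussian argument does not apply to (1.5). It uses that a random measurement of a fixed vector is rarely small, whereas the $k$-term polynomial $(1+e^{\mathrm i\theta})^{k-1}$ is exponentially small, relative to its norm, on most of the circle. The results for Fourier samples known to us are of three kinds.

- Restricted isometry estimates [8, 15, 20, 25] give uniform stable recovery with $k$ times a power of a logarithm samples. Logarithmic factors remain in the weighted theories [1, 24].
- Prony's method recovers $k$-sparse vectors from $2k$ consecutive samples [15, Section 2.2]. Its conditioning deteriorates exponentially in $k$ [11].
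- If the whole support is known, $(1+\varepsilon)k$ points chosen for that support give a stable reconstruction [5, 12].

Our main theorem shows that, for fixed $\varepsilon>0$, a single set of $(1+\varepsilon)k$ random points works for all supports of size $k$, with
$$\sigma_k(A)\ge\exp\big(-(\ln n)^{O(1)}\big).$$
To our knowledge, this is the first bound for $O(k)$ Fourier samples that holds on all supports and is not exponentially small in $k$.

We deduce that for polylogarithmically small $p$ the number of measurements needed by (1.2), uniformly over signals and support estimates, is asymptotically $\mu k$. Here
$$\mu=1+\min\Big\{1+(1-\omega)(1-2\alpha)\rho,\ \ \alpha\rho+\frac{1-\alpha\rho}{\omega}\Big\}, \tag{1.6}$$
and the second entry is read as $+\infty$ if $\omega=0$. Random Fourier samples attain this number up to a factor $1+\varepsilon$, and no matrix does better. As in [18], the results concern global minimizers of (1.2). We do not claim an efficient algorithm, and our constants are far too large for numerical use.

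The proof has three ingredients. First, rational filters show that if a sparse polynomial and polylogarithmically many of its derivatives are tiny at all but $a$ sample points, then it is close to a space of dimension about $ak/m$. We use Newman's approximation [23], in the way rational functions are used for matrices with displacement structure [6], and a trace argument in the spirit of Landau [21]. Second, such a space is very unlikely to contain a function that vanishes at the remaining $a$ points. Here we use the logarithmic derivative, as in Nazarov's work on Turán's lemma [22]. Third, a union bound over all supports is too expensive when $a\ll k$, so we prove that only few supports are relevant. This counting lemma is related in spirit to the container method [2, 26], but does not use its results.

Section 2 collects technical lemmas. Section 3 states the main results, and Section 4 proves them. Section 5 concludes the paper.

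## 2 Preliminaries

Throughout, $n\ge8$, and $c,C,C_0,C_1$ are positive absolute constants. We write $x_S$ for the restriction of $x$ to $S\subseteq[n]$, extended by zero, and $\mathbb C^S$ for the vectors supported in $S$. Given an integer $J\ge1$, put
$$f_x^{[s]}(\theta)=\sum_{l=1}^n\Big(\frac ln\Big)^sx_le^{\mathrm il\theta},\qquad f_x=f_x^{[0]},\qquad F_x(\theta)=\max_{0\le s\le J}|f^{[s]}_x(\theta)|.$$
Thus $f^{[s]}_x$ is a normalized derivative of $f_x$, and $F_x(\theta)\le\sqrt n\|x\|_2$. The circle carries its uniform probability measure. All events below are semialgebraic in the variables $\cos\theta_j,\sin\theta_j$, hence measurable.

The first lemma is the restricted isometry theorem for bounded orthonormal systems, applied to (1.5).

**Lemma 2.1** ([15, Theorem 12.31]). *There is $C_0\ge1$ such that, if $0<\delta<1$ and $m\ge C_0\delta^{-2}s\ln^4n$, then $\delta_s(A)\le\delta$ with probability at least $1-n^{-\ln^3n}$.*

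The second is the usual cone constraint [16, 19]. It follows directly from $|a+b|^p\le|a|^p+|b|^p$.

**Lemma 2.2.** *If $\|\hat x\|_{p,\mathbf w}\le\|x\|_{p,\mathbf w}$ and $h=\hat x-x$, then for every $T\subseteq[n]$,*
$$\|h_{T^c}\|_{p,\mathbf w}^p\le\|h_T\|_{p,\mathbf w}^p+2\|x_{T^c}\|_{p,\mathbf w}^p.$$

We also need three standard facts. The first is the volume bound for nets, and the second counts the cells of a hyperplane arrangement. For the third, maximize the modulus of a determinant and apply Cramer's rule.

**Lemma 2.3.**

*(I) A ball of radius $r$ in a complex Euclidean space of dimension at most $D$ has an $\eta$-net of size at most $(3r/\eta)^{2D}$, for $0<\eta\le r$.*

*(II) If $\phi_1,\dots,\phi_N$ are real affine functions on $\mathbb R^d$, there are at most $(N+1)^d$ different sets $\{i:\phi_i(y)>0\}$.*

*(III) If a compact set $E$ spans a complex space of dimension $b$, then there are $b$ elements of $E$ such that every element of $E$ is a linear combination of them with coefficients of modulus at most $1$.*

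The next lemma says that a trigonometric polynomial is rarely much smaller than its derivatives.

**Lemma 2.4.** *For $y\ne0$ and $0<\kappa\le1/2$, the set $\{\theta:|f_y(\theta)|\le\kappa^JF_y(\theta)\}$ has measure at most $Jn\kappa$.*

*Proof.* At each point of this set, $|f_y^{[s]}|\le\kappa|f_y^{[s+1]}|$ for some $0\le s<J$. Write $f_y^{[s]}(\theta)=g(z)$ with $z=e^{\mathrm i\theta}$, where $g$ is a nonzero polynomial of degree at most $n$. Then $|g(z)|\le\kappa|g'(z)|/n$. Away from the zeros of $g$, the quantity $|g'/g|$ is at most $n$ divided by the distance to the nearest zero. Hence $z$ is within distance $\kappa$ of a zero. Each zero accounts for an arc of measure at most $\kappa$. ∎

The last lemma provides the filters. For a polynomial $q$, we write $q\cdot x=(q(l/n)x_l)_{l\in[n]}$.

**Lemma 2.5.** *Let $P_1,\dots,P_G$ be a partition of $[n]$ into consecutive nonempty intervals, and let $J\ge C_1G\ln^2n$. There are real polynomials $q,q_1,\dots,q_G$ of degree at most $J$ such that*
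$$q(l/n)\ge1,\qquad\Big|\frac{q_g(l/n)}{q(l/n)}-\mathbf 1_{P_g}(l)\Big|\le n^{-3}\qquad(l\in[n]),$$
*and the absolute values of the coefficients of each $q_g$ sum to at most $(6n)^J$.*

*Proof.* Let $\nu_0=\lceil\log_2n\rceil$, and let $d$ be the least even integer with $3^d\ge2n^3$. Following Newman [23], set
$$N(t)=\prod_{\nu=0}^{\nu_0}(t+2^{\nu-1})^d.$$
For $1/2\le t\le n$ there is $\nu\le\nu_0$ with $2^{\nu-1}\le t\le2^\nu$. Therefore $N(t)\ge1$ and $0\le N(-t)\le3^{-d}N(t)$.

Let $1/2=c_0<\dots<c_G=n+1/2$ be the half-integers bounding the intervals. Define
$$D_g=N(l-c_g)+N(c_g-l),\qquad H_g=N(l-c_g)/D_g.$$
For $l\in[n]$ we have $D_g\ge1$ and $|H_g-\mathbf 1_{\{l>c_g\}}|\le3^{-d}$. Take $q=\prod_{g=0}^GD_g$ and $q_g=q(H_{g-1}-H_g)$, viewed as polynomials in $l/n$.

Their degrees are at most $d_0=(G+1)(\nu_0+1)d$, which is at most $J$ for a suitable $C_1$. Each linear factor has absolute coefficient sum at most $3n$. So the absolute coefficient sum of $q_g$ is at most $2^{G+1}(3n)^{d_0}\le(6n)^J$. ∎

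## 3 Main results

All our recovery guarantees come from the following theorem.

**Theorem 3.1.** *Let $1\le k<m\le n$ and $\varepsilon=1-k/m$. With probability at least $1-1/n$, the matrix (1.5) satisfies*
$$\sigma_k(A)\ge\exp\Big(-C\Big(\frac{\ln n}{\varepsilon}\Big)^{37}\Big). \tag{3.1}$$

The proof is given in Section 4.3. We have not tried to optimize the exponent.

**Remark 3.1.** The matrix $A/\sqrt k$ has restricted isometry constant at most $1-\sigma_k(A)^2/k$. So Theorem 3.1 gives an isometry constant quantitatively below $1$ for orders up to nearly $m$. Constants close to $1$ are admissible for $\ell_p$-minimization when $p$ is small [13, 18].

**Remark 3.2.** The points cannot in general be drawn from the grid $(2\pi/n)\mathbb Z$. If $k$ divides $n$, then order $k\ln k$ independent grid points are needed even for $\sigma_k(A)>0$; see [3, 7]. A finer grid is enough. Rounding the points to $(2\pi/N)\mathbb Z$ changes $\sigma_k(A)$ by at most $\pi n^{3/2}/N$. For fixed $\varepsilon$, polylogarithmically many bits per point therefore suffice.

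**Remark 3.3.** Theorem 3.1, and with it Theorems 3.2 and 3.4 below, also holds for independent uniform points of the $d$-dimensional torus and frequencies in a box with $n=n_1\cdots n_d$ elements. Put $v=(1,n_1,n_1n_2,\dots)$. Translate the box and list its elements $\nu(l)$ so that $\langle\nu(l),v\rangle=l$. Then replace $e^{\mathrm il\theta}$ by $e^{\mathrm i\langle\nu(l),\theta\rangle}$ everywhere. Lemma 2.1 holds for every orthonormal system bounded by $1$. Lemma 2.4 holds on each closed line $\theta+tv$, hence on the torus by averaging. The rest of the proof uses only that these functions have modulus $1$.

### 3.1 Noiseless case

**Theorem 3.2.** *Let $0<\varepsilon\le1$ and $m\le n$. With probability at least $1-1/n$, the following holds for the matrix (1.5), simultaneously for all $x\in\mathbb C^n\setminus\{0\}$, $\tilde T\subseteq[n]$, $\omega\in[0,1]$ and*
$$0<p\le c\Big(\frac{\varepsilon}{\ln n}\Big)^{38}. \tag{3.2}$$
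*Let $T=\operatorname{supp}(x)$, and define $k,\rho,\alpha,\mu$ by (1.4) and (1.6). If*
$$m\ge(1+\varepsilon)(\mu k+1), \tag{3.3}$$
*then $x$ is the unique solution of (1.2) with $y=Ax$ and $\xi=0$.*

The number $\mu k$ cannot be lowered by any choice of the matrix or of $p$.

**Theorem 3.3.** *Let $0<p\le1$ and $\omega\in[0,1]$. Let $k,\rho,\alpha$ be parameters for which sets $T,\tilde T\subseteq[n]$ satisfying (1.4) exist, and suppose that $m<\lfloor\mu k\rfloor\le n$. For every $A\in\mathbb C^{m\times n}$ there are $x$ and $\tilde T$ such that $T=\operatorname{supp}(x)$ and $\tilde T$ satisfy (1.4), and $x$ is not the unique solution of (1.2) with $y=Ax$ and $\xi=0$.*

The proofs are given in Sections 4.4 and 4.5. The two extreme weights give particularly simple statements.

**Corollary 3.1.** *On the event of Theorem 3.2, and for $p$ as in (3.2), the following hold.*

*(i) Unweighted $\ell_p$-minimization recovers all $k$-sparse vectors if $m\ge(1+\varepsilon)(2k+1)$.*

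*(ii) For $\omega=0$, the problem (1.2) recovers every $x$ whose support $T$ satisfies*
$$m\ge(1+\varepsilon)\big(|\tilde T|+2|T\setminus\tilde T|+1\big).$$

Asymptotically, then, each index in the estimate costs one sample and each missed index costs two. The sample points do not depend on $\tilde T$. The same points can be used for a whole sequence of frames, even when each estimate is computed from earlier reconstructions.

**Remark 3.4.** The second entry of the minimum in (1.6) is at least $1$. Hence $\mu$ is smaller than its unweighted value $2$ exactly when $\omega<1$, $\rho>0$ and $\alpha>1/2$. In [16–18], accuracy above $1/2$ improves a sufficient condition. For $p$ as in (3.2), it is the exact criterion for lowering the leading term of the number of measurements.

**Remark 3.5.** A restriction like (3.2) is unavoidable. Recovery of all $k$-sparse vectors by unweighted $\ell_p$-minimization forces $m\ge cpk\ln(n/(Ck))$ [14]. If $m=O(k)$ and $k\le\sqrt n$, this gives $p=O(1/\ln n)$.

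### 3.2 Noisy or non-sparse signal case

Let $\omega_+=\omega$ if $\omega>0$, and $\omega_+=1$ if $\omega=0$.

**Theorem 3.4.** *Let $0<\varepsilon\le1$, $m\le n$ and $\sigma=\exp(-C(\varepsilon^{-1}\ln n)^{37})$. With probability at least $1-1/n$, the following holds for the matrix (1.5), simultaneously for all $x\in\mathbb C^n$, $\omega\in[0,1]$, $p$ satisfying (3.2), and $T,\tilde T\subseteq[n]$ satisfying (1.4) and (3.3). If $y=Ax+e$ with $\|e\|_2\le\xi$, then every feasible point $\hat x$ of (1.2) with $\|\hat x\|_{p,\mathbf w}\le\|x\|_{p,\mathbf w}$ satisfies*
$$\|\hat x-x\|_2\le\frac{4\xi}{\sigma}+\frac{4n}{\sigma}\Big(\frac{12}{\varepsilon\omega_+}\Big)^{1/p}\Big(\omega\|x_{T^c}\|_p^p+(1-\omega)\|x_{\tilde T^c\cap T^c}\|_p^p\Big)^{1/p}. \tag{3.14}$$

In particular, (3.14) holds for every minimizer. The approximation term is the one used in [18]. For fixed $\varepsilon$ and $\omega$, and $p$ equal to the right side of (3.2), both constants are quasi-polynomial in $n$.

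## 4 Proofs of main results

For $I\subseteq[m]$, define a linear map on $\mathbb C^n$ by
$$B_Ix=\big(f^{[s]}_x(\theta_j)\big)_{j\notin I,\ 0\le s\le J}.$$
It depends only on the points $\theta_j$ with $j\notin I$. It is obtained from $B_\emptyset$ by deleting $|I|(J+1)$ rows. The derivatives serve only in the proof and are never measured.

### 4.1 Some elementary estimates

The first estimate bounds the dimension of a space of polynomials that are concentrated near the points in $I$. It requires the restricted isometry property only at an order $s_0$ that may be much smaller than $k$.

**Lemma 4.1.** *Let $1/(8n)\le\delta\le1/8$ and $\delta_{s_0}(A)\le\delta$. Let $J\ge C_1\lceil9k/s_0\rceil\ln^2n$ and $\Gamma\ge(6n)^{J+2}$. Suppose that $|S|\le9k$, and that $N\subseteq\mathbb C^S$ is a subspace on which $\|B_Ix\|_2\le\|x\|_2/\Gamma$. Then*
$$\dim N\le\frac{|I|\,|S|}{(1-2\delta)m}. \tag{4.1}$$
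*In particular, $\|B_\emptyset x\|_2>\|x\|_2/\Gamma$ for every nonzero $9k$-sparse $x$.*

*Proof.* Partition $[n]$ into $G\le\min\{n,\lceil9k/s_0\rceil\}$ intervals $P_g$, each containing at most $s_0$ elements of $S$. Take the polynomials of Lemma 2.5. For $x\in N$, put $z=q\cdot x$ and $z^g=z_{P_g}$. Then $\|z\|_2\ge\|x\|_2$, and for every $\theta$,
$$|f_{z^g}(\theta)|\le|f_{q_g\cdot x}(\theta)|+n^{-3}\|z\|_1\le(6n)^JF_x(\theta)+n^{-5/2}\|z\|_2.$$
Since $\sum_{j\notin I}F_x(\theta_j)^2\le\|B_Ix\|_2^2$, we get
$$\sum_{j\notin I}\sum_g|f_{z^g}(\theta_j)|^2\le2n\big((6n)^{2J}\Gamma^{-2}+mn^{-5}\big)\|z\|_2^2\le4mn^{-3}\|z\|_2^2\le\delta m\|z\|_2^2.$$
Each $z^g$ is $s_0$-sparse, so the same sum over all $j\in[m]$ is at least $(1-\delta)m\|z\|_2^2$. Consequently,
$$Q(z):=\sum_{j\in I}\sum_g|f_{z^g}(\theta_j)|^2\ge(1-2\delta)m\|z\|_2^2\qquad(z\in q\cdot N).$$
The form $Q$ is positive semidefinite on $\mathbb C^S$ and has trace $|I||S|$. The space $q\cdot N$ has the same dimension as $N$. This proves (4.1). The last assertion is the case $I=\emptyset$. ∎

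The second estimate extends Lemma 2.4 from a single polynomial to a subspace.

**Lemma 4.2.** *Let $N\subseteq\mathbb C^n$ be a fixed subspace of dimension $b$, and let $\theta_1,\dots,\theta_a$ be independent and uniform. Let $a'>b$, $\eta>0$ and $0<\kappa\le1/(n^2J)$. Consider the event that some $y\in N$ with $\|y\|_2\le1$ satisfies*
$$|f_y(\theta_j)|\le\eta\ \text{ for all }j,\qquad F_y(\theta_j)\ge n^2\kappa^{-J}\eta\ \text{ for at least }a'\text{ indices }j.$$
*Its probability is at most $4^a(n^2J\kappa)^{a'-b}$.*

*Proof.* The event is empty if $b=0$, so assume $b\ge1$. Apply Lemma 2.3(III) to the functionals $y\mapsto f_y(\theta_j)$ on $N$. There is $K\subseteq[a]$ with $|K|\le b$ such that each functional is a combination of those indexed by $K$, with coefficients of modulus at most $1$. We bound the probability for a fixed $K$, conditionally on the points indexed by $K$.

The set
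$$E=\{y\in N:\ \|y\|_2\le1,\ |f_y(\theta_j)|\le\eta\text{ for }j\in K\}$$
is compact and spans $N$. Choose $y_1,\dots,y_b\in E$ by Lemma 2.3(III). These vectors do not depend on the points outside $K$. By the property of $K$, we have $|f_{y_i}(\theta_j)|\le b\eta\le n\eta$ for all $i$ and $j$.

Let $y$ be as in the statement. Then $y\in E$, so $F_y\le\sum_iF_{y_i}$. At each of the $a'$ distinguished points, some $y_i$ therefore satisfies $F_{y_i}(\theta_j)\ge n\kappa^{-J}\eta$. Such a point belongs to
$$\Theta=\bigcup_{i=1}^b\{\theta:|f_{y_i}(\theta)|\le\kappa^JF_{y_i}(\theta)\}.$$
By Lemma 2.4, $\Theta$ has measure at most $n^2J\kappa$. At least $a'-b$ of the points outside $K$ must fall in $\Theta$, which has probability at most $2^a(n^2J\kappa)^{a'-b}$. There are at most $2^a$ choices of $K$. ∎

### 4.2 Counting the relevant supports

The next lemma is deterministic. It locates the supports of sparse approximate null vectors through $u^2$ orders of magnitude. Its essential feature is that the exponent of $\Gamma$ in (4.2) is linear in $u$, rather than in $u^2$.

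**Lemma 4.3.** *Let $1\le k\le n$, $\Gamma\ge n^4$ and $\gamma=\Gamma^{-4}$. Let $B$ be a matrix with $n$ columns and operator norm at most $\Gamma$, such that $\|Bx\|_2>\|x\|_2/\Gamma$ for all nonzero $9k$-sparse $x$. Let $B'$ be obtained by deleting $D$ rows of $B$. For an integer $u\ge1$, put*
$$X=\{x:\ x\text{ is }k\text{-sparse},\ \|x\|_\infty\le1,\ \|B'x\|_2\le\gamma^{u^2+2}\}.$$
*There is a family $\mathcal S$ of subsets of $[n]$, each with at most $k$ elements, such that*
$$|\mathcal S|\le n^{6u^2}\Gamma^{82Du}, \tag{4.2}$$
*and every $x\in X$ satisfies $\|x_{S^c}\|_\infty\le\gamma^{u^2}$ for some $S\in\mathcal S$.*

*Proof.* Write $E_i(x)=\{l:|x_l|>\gamma^i\}$, so that $E_0(x)=\emptyset$ for $x\in X$. We alternate two operations. One enlarges a set containing $E_i(x)$, and the other removes superfluous indices.

**Step 1: Enlargement.** Fix $V\subseteq[n]$ with $|V|\le5k$, and integers $0\le i\le u^2$ and $0\le\nu\le k$. Let
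$$X_1=\{x\in X:\ E_i(x)\subseteq V,\ |E_{i+2}(x)\setminus E_i(x)|=\nu\}.$$
We claim that there is a list of at most $2n\Gamma^{20Du\nu/k}$ sets $U$, each of size at most $k/u+\nu$, such that every $x\in X_1$ has $E_{i+1}(x)\subseteq V\cup U$ for one of them.

If $\nu=0$, take $U=\emptyset$. Otherwise put $t=\lceil k/(u\nu)\rceil$. Then $t\le n$ and $t\nu\le k/u+\nu\le2k$.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $B\,\mathbb C^V$. If $g$ is $4k$-sparse and supported outside $V$, then
$$\|\Pi Bg\|_2=\min_{v\in\mathbb C^V}\|B(g-v)\|_2\ge\|g\|_2/\Gamma. \tag{4.3}$$
Let $W$ be the image under $\Pi$ of the coordinate subspace belonging to the deleted rows. Its dimension is at most $D$.

For $x\in X_1$, put $z(x)=\gamma^{-i}x_{E_{i+2}(x)\setminus V}$. This vector is $\nu$-sparse and $\|z(x)\|_\infty\le1$. Moreover, $\gamma^{-i}x-z(x)$ is the sum of a vector in $\mathbb C^V$ and a vector with entries of modulus at most $\gamma^2$. Hence
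$$\operatorname{dist}(\Pi Bz(x),W)\le\gamma^{u^2+2-i}+\Gamma\sqrt n\,\gamma^2\le2\Gamma\sqrt n\,\gamma^2. \tag{4.4}$$

To each tuple $(x^1,\dots,x^t)\in X_1^t$ we attach a vector $g=\sum_{r=1}^t\lambda_rz(x^r)$, with $\lambda_r\in[0,1]$, such that
$$|g_l|\ge\frac{\gamma}{4n}\qquad\text{for all }l\in\bigcup_{r=1}^tE_{i+1}(x^r)\setminus V. \tag{4.5}$$
Such coefficients exist. Indeed, for each of these indices $l$, some $z(x^r)$ has an $l$th entry of modulus greater than $\gamma$. With independent uniform coefficients, the inequality at $l$ thus fails with probability at most $1/(2n)$.

The vector $g$ is $t\nu$-sparse and supported outside $V$. Also $\|\Pi Bg\|_2\le\Gamma n^{3/2}$, and by (4.4) the distance from $\Pi Bg$ to $W$ is at most $2\Gamma n^{3/2}\gamma^2$. Take a $\gamma^2$-net of the ball of radius $\Gamma n^{3/2}$ in $W$. By Lemma 2.3(I), it can be chosen with at most $M=\Gamma^{20D}$ points. Assign each $g$ to a net point within distance $3\Gamma n^{3/2}\gamma^2$ of $\Pi Bg$.

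If $g$ and $g'$ are assigned to the same point, then (4.3) gives
$$\|g-g'\|_2\le6\Gamma^2n^{3/2}\gamma^2<\frac\gamma{4n}.$$
So $\operatorname{supp}(g')$ contains all the indices in (4.5). Choose one representative $g'$ for each net point that is used. We obtain at most $M$ sets $U=\operatorname{supp}(g')$, of size at most $t\nu$, with the following property: any $t$ members of
$$\mathcal Z=\{E_{i+1}(x)\setminus V:\ x\in X_1\},$$
with repetitions allowed, are contained in a single one of these sets.

Counting $t$-tuples shows that, for each nonempty $\mathcal Z'\subseteq\mathcal Z$, one set $U$ contains at least $M^{-1/t}|\mathcal Z'|$ members of $\mathcal Z'$. Select such sets successively, each time for the members not yet covered. Since $|\mathcal Z|\le2^n$, nothing remains after $\lceil nM^{1/t}\rceil$ selections. The claim follows from $1/t\le u\nu/k$.

**Step 2: Pruning.** Fix $V$ with $|V|\le5k$, and $1\le i\le u^2+1$. We claim that there is a list of at most $\Gamma^{2D}$ sets $S$ such that every $x\in X$ with $E_i(x)\subseteq V$ satisfies
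$$E_{i-1}(x)\subseteq S\subseteq\operatorname{supp}(x)$$
for one of them.

Let $N\subseteq\mathbb C^V$ be spanned by the right singular vectors of $B'|_{\mathbb C^V}$ with singular values at most $1/\Gamma$, including the kernel. By the assumption on $B$, the deleted rows define an injective map on $N$. Thus $\dim N\le D$.

For $x$ as in the claim, $\|B'x_V\|_2\le2\Gamma\sqrt n\,\gamma^i$. The orthogonal projection $y$ of $x_V$ onto $N$ therefore satisfies $\|x_V-y\|_2\le2\Gamma^2\sqrt n\,\gamma^i$. It follows that $\|x-y\|_\infty\le\beta:=\Gamma^3\gamma^i$. Since $\gamma^{i-1}=\Gamma\beta$, the set
$$S=\{l:\ \max(|\operatorname{Re}y_l|,|\operatorname{Im}y_l|)>\beta\}$$
has the required properties. By Lemma 2.3(II), at most $(4n+1)^{2D}\le\Gamma^{2D}$ such sets arise from $y\in N$.

**Step 3: Iteration.** Given $x\in X$, we construct sets $S_0=\emptyset,S_1,\dots,S_u$ with
$$E_{ru}(x)\subseteq S_r\subseteq\operatorname{supp}(x).$$
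Start from $V=S_r$. Apply Step 1 for $i=ru,\dots,(r+1)u$, each time replacing $V$ by $V\cup U$. Then apply Step 2 with $i=(r+1)u+1$ to obtain $S_{r+1}$.

An index belongs to at most two of the sets $E_{i+2}(x)\setminus E_i(x)$. So the numbers $\nu$ in one round sum to at most $2k$, and throughout the round
$$|V|\le k+(u+1)\frac ku+2k\le5k,$$
as required. Each value of $i$ is used for Step 1 in at most two rounds, so all the numbers $\nu$ together sum to at most $4k$.

Step 1 is used $u(u+1)\le2u^2$ times, and Step 2 is used $u$ times. There are at most $(2n)^{2u^2}$ sequences of numbers $\nu$. For each sequence, there are at most $(2n)^{2u^2}\Gamma^{80Du}\Gamma^{2Du}$ choices from the lists. Let $\mathcal S$ consist of all sets $S_u$ that occur. Since $(2n)^4\le n^6$, the bound (4.2) follows. ∎

### 4.3 Proof of Theorem 3.1

*Proof.* **Step 1: Parameters.** Note that $\varepsilon\ge1/n$. Put $\Lambda=\varepsilon^{-1}\ln n$, $\delta=\varepsilon/8$, and
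$$s_0=\max\Big\{1,\Big\lfloor\frac{\delta^2m}{C_0\ln^4n}\Big\rfloor\Big\},\qquad J=\big\lceil C_1\lceil9k/s_0\rceil\ln^2n\big\rceil,\qquad R=\lceil4\Lambda\rceil,$$
$$H=\Big\lceil\frac{660J^2R}{\varepsilon}\Big\rceil,\qquad\Gamma=n^{24R^2J/\varepsilon},\qquad\gamma=\Gamma^{-4}.$$
We have $J=O(\varepsilon^{-2}\ln^6n)$, $R=O(\Lambda)$, $H=O(\Lambda^{13})$ and $\ln\Gamma=O(\Lambda^9)$. Hence
$$\tau:=\gamma^{(RH)^2}\ge\exp(-O(\Lambda^{37})). \tag{4.6}$$
Also $\Gamma\ge(6n)^{J+2}$. In particular, $\Gamma$ exceeds $n^4$, $n^2J$, $m(J+1)$ and the operator norm of $B_\emptyset$.

Let $\mathcal G$ be the event $\delta_{s_0}(A)\le\delta$. It always holds if $s_0=1$. Otherwise it fails with probability at most $n^{-8}$, by Lemma 2.1.

Call a $k$-sparse unit vector $x$ *bad* if $\max_j|f_x(\theta_j)|\le\tau$. If there is no bad vector, then $\sigma_k(A)\ge\tau/\sqrt m$, which gives (3.1). It thus suffices to prove that
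$$\mathbb P(\mathcal G\text{ holds and a bad vector exists})\le n^{-2}. \tag{4.7}$$

**Step 2: Choice of a scale.** Assume that $\mathcal G$ holds and that $x$ is bad. The sets
$$I_r(x)=\{j\in[m]:\ F_x(\theta_j)>\gamma^{(rH)^2+3}\},\qquad0\le r\le R,$$
increase with $r$. By Lemma 4.1, $\|B_\emptyset x\|_2>1/\Gamma$, so some entry of $B_\emptyset x$ has modulus at least $\Gamma^{-3/2}$. Thus $I_0(x)\ne\emptyset$. Since $(1-\varepsilon/4)^{-R}\ge n\ge m$, there is $1\le r\le R$ with
$$|I_{r-1}(x)|\ge(1-\varepsilon/4)|I_r(x)|. \tag{4.8}$$
For $1\le r\le R$ and nonempty $I\subseteq[m]$, let $\mathcal E(r,I)$ be the event that $\mathcal G$ holds and some bad $x$ satisfies $I_r(x)=I$ and (4.8). These events cover the event in (4.7).

**Step 3: Reduction to few subspaces.** Fix $r$ and $I$, and put $a=|I|$ and $u=rH$. Fix also the points $\theta_j$ with $j\notin I$, which determine $B_I$. We estimate the probability of $\mathcal E(r,I)$ with respect to the other $a$ points.

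We may assume that some position of these $a$ points makes $\mathcal G$ true, since otherwise the probability is zero. Choose one such position. For this position, Lemma 4.1 shows that Lemma 4.3 applies with $B=B_\emptyset$, $B'=B_I$ and $D=a(J+1)\le2aJ$. It gives a family $\mathcal S$ with
$$|\mathcal S|\le n^{6R^2H^2}\Gamma^{164aJRH}. \tag{4.9}$$
For $S\in\mathcal S$, let $N_S\subseteq\mathbb C^S$ be spanned by the right singular vectors of $B_I|_{\mathbb C^S}$ with singular values at most $1/\Gamma$, including the kernel. Lemma 4.1, again for the chosen position, yields
$$\dim N_S\le\frac{1-\varepsilon}{1-\varepsilon/4}\,a\le\Big(1-\frac{3\varepsilon}4\Big)a. \tag{4.10}$$
The covering property of $\mathcal S$ and the spaces $N_S$ involve only $B_I$. They therefore remain fixed and valid when the points indexed by $I$ are drawn at random.

Suppose now that $x$ witnesses $\mathcal E(r,I)$. By the definition of $I_r(x)$,
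$$\|B_Ix\|_2\le\sqrt{m(J+1)}\,\gamma^{u^2+3}\le\gamma^{u^2+2}.$$
Hence $\|x_{S^c}\|_\infty\le\gamma^{u^2}$ for some $S\in\mathcal S$, and so $\|B_Ix_S\|_2\le2\Gamma\sqrt n\,\gamma^{u^2}$. Let $y$ be the orthogonal projection of $x_S$ onto $N_S$. Then
$$\|y\|_2\le1,\qquad\|x-y\|_2\le3\Gamma^2\sqrt n\,\gamma^{u^2}.$$
With $\eta=\Gamma^3\gamma^{u^2}$, it follows that $F_{x-y}\le\eta/2$ everywhere. Since $\tau\le\gamma^{u^2}\le\eta/2$, we obtain
$$|f_y(\theta_j)|\le\eta\qquad(j\in I). \tag{4.11}$$
For $j\in I_{r-1}(x)$, we use $u^2-(r-1)^2H^2\ge H^2$ to get
$$F_y(\theta_j)\ge\gamma^{u^2-H^2+3}-\frac\eta2=\Gamma^{4H^2-15}\eta-\frac\eta2\ge n^2\Gamma^{3H^2}\eta. \tag{4.12}$$

**Step 4: The probability estimate.** Apply Lemma 4.2 to each $N_S$, with $\kappa=\Gamma^{-3H^2/J}$ and $a'=(1-\varepsilon/4)a$. We have $n^2J\kappa\le\Gamma^{-2H^2/J}$, and $a'-\dim N_S\ge\varepsilon a/2$ by (4.10). By (4.8), (4.11), (4.12) and Fubini's theorem,
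$$\mathbb P(\mathcal E(r,I))\le n^{6R^2H^2}\,\Gamma^{164aJRH}\,4^a\,\Gamma^{-\varepsilon aH^2/J}.$$
The choices of $\Gamma$ and $H$ give, respectively,
$$n^{6R^2H^2}=\Gamma^{\varepsilon H^2/(4J)},\qquad165JRH\le\frac{\varepsilon H^2}{4J}.$$
There are at most $m^a$ sets $I$ of size $a$, and $4m\le\Gamma$. Therefore
$$\sum_{r,I}\mathbb P(\mathcal E(r,I))\le R\sum_{a\ge1}\Gamma^{-\varepsilon aH^2/(2J)}\le\frac{2R}\Gamma\le n^{-2}.$$
This proves (4.7) and the theorem. ∎

### 4.4 Proof of Theorems 3.2 and 3.4

*Proof.* Write $w(S)=\sum_{l\in S}w_l$, and put
$$\Psi(s)=\max\{\omega s,\ s-(1-\omega)|\tilde T\setminus T|\},\qquad s\ge0.$$
Every $S\subseteq T^c$ satisfies $w(S)\ge\Psi(|S|)$. The function $\Psi$ is convex and nondecreasing, and $\Psi(0)=0$. By (1.4),
$$w(T)=(1-\alpha\rho+\omega\alpha\rho)k,\qquad|\tilde T\setminus T|=(1-\alpha)\rho k.$$
Comparing with (1.6), we find that
$$\bar s:=(\mu-1)k=\max\{s:\Psi(s)\le w(T)\},\qquad\Psi(\bar s)=w(T). \tag{4.13}$$

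Let $K=\lfloor(1-\varepsilon/4)m\rfloor$. We may assume $K\ge1$, since otherwise (3.3) cannot hold. By Theorem 3.1, with probability at least $1-1/n$ we have $\sigma_K(A)\ge\sigma$, provided that the constant in the definition of $\sigma$ is large enough. The rest of the proof is deterministic on this event.

Condition (3.3) gives $K\ge(1+\varepsilon/2)(\mu k+1)-1$, and hence
$$K-k>(1+\varepsilon/2)\bar s. \tag{4.14}$$
Put $h=\hat x-x$, so that $\|Ah\|_2\le2\xi$. Let $U$ index the $K$ largest entries of $h$ in modulus, and let $h_*=\min_{l\in U}|h_l|$. The columns of $A$ are unit vectors, and $\|h_{U^c}\|_1\le nh_*$. Thus
$$\|h\|_2\le\frac{\|Ah_U\|_2}{\sigma}+nh_*\le\frac{2\xi+2nh_*}{\sigma}.$$
If $\|h\|_2\le4\xi/\sigma$, there is nothing to prove. Otherwise $\|h\|_2\le Mh_*$, where $M=4n/\sigma$. For small enough $c$, condition (3.2) ensures $M^p\le1+\varepsilon/4$. Lemma 2.2 then gives
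$$\big(w(U\setminus T)-(1+\varepsilon/4)w(T)\big)h_*^p\le2\|x_{T^c}\|_{p,\mathbf w}^p. \tag{4.15}$$

We have $|U\setminus T|\ge K-k$. By (4.13), (4.14) and convexity,
$$w(U\setminus T)\ge(1+\varepsilon/2)w(T),\qquad w(U\setminus T)>0.$$
The second inequality implies $w(U\setminus T)\ge\omega_+$. So the coefficient of $h_*^p$ in (4.15) is at least
$$\frac{\varepsilon/4}{1+\varepsilon/2}\,w(U\setminus T)\ge\frac{\varepsilon\omega_+}6.$$
Since $\|x_{T^c}\|^p_{p,\mathbf w}=\omega\|x_{T^c}\|_p^p+(1-\omega)\|x_{\tilde T^c\cap T^c}\|_p^p$, the inequality $\|h\|_2\le Mh_*$ now yields (3.14). This proves Theorem 3.4.

If $\xi=0$ and $T=\operatorname{supp}(x)$, the right side of (3.14) vanishes. Every other feasible point then has a strictly larger objective value than $x$. This proves Theorem 3.2. ∎

### 4.5 Proof of Theorem 3.3

*Proof.* Let $N=\lfloor\mu k\rfloor>m$. There is a nonzero $h\in\ker A$ with at most $N$ nonzero entries. Relabel the coordinates so that $|h_1|\ge\dots\ge|h_n|$, and take
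$$T=\{1,\dots,k\},\qquad\tilde T=\{k-\alpha\rho k+1,\dots,k+(1-\alpha)\rho k\}.$$
These sets satisfy (1.4). Put $c_l=w_l$ for $l\le k$, and $c_l=-w_l$ for $k<l\le N$. This sequence is nonincreasing, and by (4.13) its sum is
$$w(T)-\Psi(N-k)\ge0.$$
Chebyshev's sum inequality gives $\sum_{l\le N}c_l|h_l|^p\ge0$. That is, $\|h_{T^c}\|_{p,\mathbf w}\le\|h_T\|_{p,\mathbf w}$.

Define $x$ on $T$ by $x_l=h_l$ if $h_l\ne0$, and $x_l=1$ otherwise. Set $x_l=0$ outside $T$. Then $\operatorname{supp}(x)=T$, the vector $x-h\ne x$ is feasible, and
$$\|x-h\|_{p,\mathbf w}^p-\|x\|_{p,\mathbf w}^p=\|h_{T^c}\|_{p,\mathbf w}^p-\|h_T\|_{p,\mathbf w}^p\le0.$$
So $x$ is not the unique solution. ∎

## 5 Conclusion

We have shown that Fourier samples at $(1+\varepsilon)k$ independent uniform points of the circle are bounded below on all $k$-sparse vectors, with a constant that is inverse quasi-polynomial in $n$ for fixed $\varepsilon$. For polylogarithmically small $p$, this gives the asymptotically exact number $\mu k$ of measurements needed by weighted $\ell_p$-minimization, uniformly over signals and support estimates. In this regime random Fourier sampling is asymptotically optimal among all matrices. We do not know whether (3.1) can be improved to an inverse polynomial bound for fixed $\varepsilon$, or whether it holds for random rows of the discrete Fourier transform of prime order.
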